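# Optimal convergence rates for PatchMatch-type search

Claude

*Autonomous unpublished manuscript*

## Abstract

PatchMatch approximates the nearest neighbor field between two images by random search and by propagating good matches between pixels. Its speed is attributed to the regularity of the field, but the known convergence bounds do not quantify this. We determine, up to logarithmic factors, the best rate that regularity allows. We introduce a variant in which a match earns propagation links in proportion to the energy that it and its descendants have saved.

Take a square image, offsets bounded by its side, and arbitrary matching energies with values in $[0,1]$. Fix any field whose gradient has $p$-mean at most $L$, where $1\le p\le2$ and $L\ge1$. After $n$ energy evaluations per pixel, with high probability, the mean energy of our field exceeds that of this field by $\tilde O((L^2/n)^{p/2})$. If the excess is counted pixel by pixel, with no credit for pixels where we do better, the rate is $\tilde O((L^2/n)^{p/(p+2)})$.

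Both rates are optimal among algorithms that access the images only through energy evaluations, for $n$ between $L^2$ and a constant times the number of offsets divided by the patch area. The original PatchMatch does not attain them, even for a translation.

## 1. Introduction

Patch-based editing, denoising, stereo and optical flow rely on a common step: each patch of a query image is assigned the most similar patch, or the $k$ most similar patches, of a database image. With $N$ pixels and $M$ admissible offsets, computing this *nearest neighbor field* (NNF) exhaustively takes $NM$ comparisons.

*PatchMatch* [4, 5] gets a good approximation from a small fraction of these comparisons. Each pixel tries random offsets and the offsets of its neighbors, and keeps the best. Later variants add hashing [15] or KD-trees [12]. Seed-growing methods [17, 7] exploit the same coherence by expanding the most promising matches first.

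The theory explains only part of this success. Barnes et al. [4] analyzed a region that is translated between the two images. Arias et al. [2] proved convergence in general. Ehret and Arias [11] extended the proof to a generic algorithm for the collaborative minimization of many non-convex energies, and obtained a geometric rate. That rate is a product of worst-case transition probabilities which, apart from the case of an exact copy, they compute numerically from the images. They ask how it is linked to regularity, and they point out that the propagation graph should balance the cost of links against their benefit.

Neighboring problems have guarantees of other kinds. Awerbuch et al. [3] analyze collaborative search when many users like one common object, which corresponds to binary energies and a constant field. Korman et al. [16] give nearly optimal query bounds for affine matching. Global methods for regularized labeling [14, 8] handle general fields but read all $NM$ energies. In one dimension, Andoni et al. [1] approximate edit distance in time $N^{1+\varepsilon}$ by decomposing the displacement along a tree and subsampling the tree. We also use a tree decomposition. In their method the costs of the levels multiply, whereas in ours they add.

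In this work we find the optimal link between the regularity of a field and the rate at which a search can compete with it. We assume only that the energies lie in $[0,1]$. Consider a square image whose side is a power of two and bounds the offsets. With $n\le M$ evaluations per pixel, our algorithm returns a field $\varphi$ whose total energy satisfies, with high probability,

$$E(\varphi)\le\min_\psi\Big\{E(\psi)+\sum_e\min\big(\lambda|\nabla_e\psi|,\ \lambda^2|\nabla_e\psi|^2\big)\Big\}+\lambda^2M,\qquad \lambda^2=O\Big(\frac{\log^9N}{n}\Big),\tag{1}$$

provided $\lambda\le1$. The sum runs over the edges of the pixel grid. For fixed $\lambda$, the algorithm thus competes in near-linear time with the *global* minima of the total variation functional and of the functional with the quadratic penalty of Horn and Schunck [13]. We do not claim that $\varphi$ is itself regular.

We also prove a pixel-by-pixel guarantee. It applies to every regular field, including one that is good only on a scattered set of pixels. The resulting errors per pixel are as follows, up to logarithmic factors.

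| Gradient of the comparison field | Excess of total energy | Pixel-by-pixel excess |
|---|---|---|
| mean at most $L$ | $L/\sqrt n$ | $(L^2/n)^{1/3}$ |
| $p$-mean at most $L$, $1\le p\le 2$ | $(L^2/n)^{p/2}$ | $(L^2/n)^{p/(p+2)}$ |
| $p$-mean at most $L$, $2\le p\le\infty$ | $L^2/n$ | $L/\sqrt n$ |

One algorithm attains all these rates without knowing $L$ or $p$. For $s\times s$ patches and $1\le L^2\le n\le cM/s^2$, with $c$ a small constant, no algorithm that uses only energy evaluations can do better. To our knowledge these are the first minimax rates for nearest neighbor field search.

The generic algorithm is defined in §2 and analyzed in §3, for any $k$. In §4 we specialize to images with $k=1$, give the upper and lower bounds, and compare with the original PatchMatch. Limitations are discussed in §5. All proofs are in the supplementary material after the references.

## 2. Generic cascade patch matching algorithm

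### 2.1. Notations

Let $V$ be a set of $N\ge2$ pixels and $\Lambda$ a set of $M\ge k$ labels. For images, the labels are offsets. Each pixel has an arbitrary energy $U_x:\Lambda\to[0,1]$. As in [11], we write $U_x(u)=\max_{v\in u}U_x(v)$ for a set of labels $u$.

A field $\varphi$ assigns to each pixel a list $\varphi_x$ of $k$ distinct labels. Its total energy is
$$E(\varphi)=\sum_{x\in V}\sum_{v\in\varphi_x}U_x(v).$$
The cost of an algorithm is the number of values $U_x(v)$ that it evaluates. We write $t_+=\max(t,0)$.

**Definition 2.1 (Gain).** *The current gain of the label $v$ at $x$ is $\gamma_x(v)=(U_x(\varphi_x)-U_x(v))_+$ if $v\notin\varphi_x$, and $0$ otherwise. The operation* Test$(x,v)$ *evaluates $U_x(v)$ and returns this gain. If the gain is positive, it also replaces a worst element of $\varphi_x$ by $v$.*

The value returned by a test is exactly the decrease of $E(\varphi)$.

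### 2.2. Propagation hierarchy

We do not fix a propagation graph. Links are drawn during the run, inside the blocks of a hierarchy.

**Definition 2.2 (Hierarchy).** *A hierarchy is a sequence of partitions of $V$ with levels $0,\dots,J$. Level $0$ consists of the singletons and level $J$ of $V$ alone. Each block of level $j\ge1$ is the union of at most four blocks of level $j-1$, its children.*

Blocks of different levels are regarded as distinct. We write $C_j(x)$ for the block of level $j$ containing $x$, and $\mathcal C$ for the set of blocks of positive level. Thus $\sum_{C\in\mathcal C}|C|=JN$.

### 2.3. Random search

A propagated label is perturbed by a transition kernel $Q$ on $\Lambda$. This is the randomized propagation of [11]. We measure the kernel by its ability to move between the labels that we hope to find.

**Definition 2.3 (Target).** *A target $T$ consists of a set $X\subseteq V$ and a nonempty set $T_x\subseteq\Lambda$ for each $x\in X$. Its worst-case transition probabilities are*
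$$\kappa_*=\min_{x\in X}\frac{|T_x|}{M},\qquad \kappa_C=\min_{x,y\in C\cap X}\ \min_{v\in T_x}Q(v,T_y)\quad(C\in\mathcal C).$$
*A minimum over the empty set is $1$.*

Targets are used only in the analysis. They may depend on the energies, but not on the random choices of the algorithm.

### 2.4. Algorithm

The only parameter is an integer $\nu\ge1$. Put $S=\nu N$ and $P=\lceil\log_2(kS)\rceil$.

```
Algorithm 1: Cascade PatchMatch

Spread(x, v, j):
    if j = 0: return Test(x, v)
    G ← Spread(x, v, j−1);  t ← 0
    while t + 1 ≤ αG:
        t ← t + 1
        draw y uniformly in C_j(x) and, independently, v' ~ Q(v, ·)    (a probe)
        G ← G + Spread(y, v', j−1)
    return G

Initialize φ arbitrarily
for i = 0, ..., P−1:                                                   (a pass)
    I ← kN / 2^i;  α ← S / (J·I)
    repeat S times:
        draw (x, v) uniformly in V × Λ                                 (a seed)
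        Spread(x, v, J)
    A pass is interrupted, keeping the current φ,
    if it is about to draw its (S+1)-th probe.
```

A label that improves a pixel is offered to larger and larger blocks. Its budget $\alpha G$ includes the gains of all the calls that it has launched. A label therefore keeps spreading even when its descendants have found better, unrelated matches for all nearby pixels. We call $I$ the *allowance* of the pass.

**Lemma 2.4 (Cost).** *Algorithm 1 makes at most $(k+2\nu P)N$ evaluations. An interrupted pass lowers $E(\varphi)$ by more than its allowance. In particular, the first pass is never interrupted.*

Apart from evaluations and random draws, the algorithm uses $O(J+k)$ operations per evaluation.

## 3. Convergence of the cascade algorithm

Set $\ell=2\ln\big(N^2P(S+1)\big)$. For a target $T$ and $\theta>0$, define the *difficulty*
$$\mathcal D(T,\theta)=\frac{4\ell}{\nu\kappa_*}+5\sum_{C\in\mathcal C:\ \kappa_C<\beta}\frac{\beta}{\kappa_C},\qquad\text{where }\beta=\frac{20\,\ell J^2}{\theta\nu}.\tag{2}$$
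The first term is the price of finding the target once. The second is the price of following it through the hierarchy. Blocks in which the kernel follows the target easily do not contribute.

### 3.1. Point-wise energy decay

The *residual* of a target at $x$ is $g_x=\min_{v\in T_x}\gamma_x(v)$ for $x\in X$, and $g_x=0$ otherwise. For $k=1$ and $x\in X$ it equals $(U_x(\varphi_x)-U_x(T_x))_+$. We write $W(C)=\sum_{x\in C}g_x$.

**Lemma 3.1 (Residuals).** *The residuals lie in $[0,1]$ and never increase. A test at $x$ changes only $g_x$, and lowers it by at most the value returned. If $x\in X$ and $v\in T_x$, then* Test$(x,v)$ *returns at least $g_x$ and leaves $g_x=0$.*

Competing labels can hide the target by being better than it at many pixels. Lemma 3.1 says that they can do so only by producing gain, and gain pays for more probes.

**Theorem 3.2 (Point-wise convergence).** *Fix a target $T$. With probability at least $1-N^{-2}$, every uninterrupted pass, of allowance $I$, ends with*
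$$\sum_{x\in X}g_x\le\frac{\theta I+\mathcal D(T,\theta)}{4}\qquad\text{for all }\theta>0.\tag{3}$$
*On this event the final field satisfies (3) with $I=kN$.*

The idea is the following. Suppose a block $C$ still has residual $\tau\ge1$. A call that has gained $\tau$ can afford about $\alpha\tau$ probes, and each meets the target with probability about $\tau\kappa_C/|C|$ or more. If each meeting again yields gain $\tau$, the process sustains itself once $\alpha\tau^2\kappa_C/|C|$ is large. A stopping-time decomposition in the style of Calderón and Zygmund [6] supplies enough pixels at which this holds on all smaller scales at once.

### 3.2. Decay of the total energy

For the total energy, the later passes improve the rate. Once little energy is left to save, we can afford more probes per unit of gain. If a pass then exhausts its budget, it has already overtaken the field with which we compare it.

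**Theorem 3.3 (Convergence of the total energy).** *Let $T^1,\dots,T^K$ be targets with supports $X^1,\dots,X^K$, where $1\le K\le N$. Suppose that each pixel $x$ lies in $k_x\le k$ supports and that the corresponding sets $T^i_x$ are pairwise disjoint. Put*
$$E^*=\sum_{x\in V}\Big(k-k_x+\sum_{i:\,x\in X^i}U_x(T^i_x)\Big).$$
*With probability at least $1-1/N$, the final field satisfies*
$$E(\varphi)\le E^*+\sum_{i=1}^K\mathcal D(T^i,1/K).$$

Taking $k$ singleton targets that list the exact nearest neighbors gives a bound for the $k$-NNF. Taking $k=1$ and disjoint supports gives a bound for layered motion.

## 4. Specific bounds for images

From now on $k=1$ and $V=\{0,\dots,2^J-1\}^2$, with the hierarchy of dyadic squares. The labels are the offsets $\Lambda=\{-R,\dots,R\}^2$, with $R\ge1$. We write $|\cdot|$ for the maximum norm. For an edge $e=\{x,y\}$ of the four-neighbor grid, $|\nabla_e\psi|=|\psi_x-\psi_y|$.

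We use the search windows of [4], one at a time. Scale-invariant kernels of this kind are also studied in [10]. Let $q=\lceil\log_2R\rceil+3$. To sample from $Q(v,\cdot)$, choose $r$ uniformly among the $q$ radii $0,1,2,4,\dots,2^{q-2}$. Then choose a uniform point of $\Lambda$ within distance $r$ of $v$.

### 4.1. Regularity and convergence rate

The regularity of the images enters through
$$\omega(\sigma)=\max\{|U_x(v)-U_x(v')|:\ x\in V,\ |v-v'|\le\sigma\}.$$
Always $\omega(0)=0$. Suppose that $U_x(v)$ is the root mean square distance between the patch at $x$ in the query image $\mathbf A$ and the patch at $x+v$ in the database image $\mathbf B$. Then, by the triangle inequality, $\omega$ is at most the modulus of continuity of $\mathbf B$.

The regularity of a field $\psi:V\to\Lambda$ enters through $H(t)=\min(t,t^2)$ and
$$\Phi_\theta(\psi,\sigma)=\sum_eH\Big(\frac{\lambda|\nabla_e\psi|}{(\sigma+1)\sqrt\theta}\Big)+\frac{\lambda^2M}{(\sigma+1)^2},\qquad\text{where }\lambda=4800\,J^3\sqrt{q\ell/\nu}.$$

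**Theorem 4.1 (Regularity bound).** *Let the energies be arbitrary with values in $[0,1]$. Assume $\lambda\le1$, and fix an integer $0\le\sigma\le R$.*

*(a) Fix a field $\psi$ and $\theta\in[\lambda^2,1]$. With probability at least $1-1/N$,*
$$\sum_x\big(U_x(\varphi_x)-U_x(\psi_x)-\omega(\sigma)\big)_+\le\theta N+\Phi_\theta(\psi,\sigma).$$

*(b) Fix fields $\psi^1,\dots,\psi^K$ on $V$, with $K\le\min(N,\lambda^{-2})$, and any partition $V^1,\dots,V^K$ of $V$. Let $\psi$ equal $\psi^i$ on $V^i$. With probability at least $1-1/N$,*
$$E(\varphi)\le E(\psi)+N\omega(\sigma)+\sum_{i=1}^K\Phi_{1/K}(\psi^i,\sigma).$$

The layers $V^i$ need not be connected, and their boundaries cost nothing. The algorithm does not depend on $\psi$ or $\sigma$, so these can be chosen to minimize the right-hand side. Smoother images allow a larger $\sigma$, which reduces both the effective gradient and the effective number of labels.

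Suppose $R\le\sqrt N$, so that $M\le9N$, and let $n\le M$ evaluations per pixel be available. The largest $\nu$ with $1+2\nu P\le n$ gives $\lambda^2=O(\log^9N/n)$. Part (b) with $K=1$ and $\sigma=0$ is then inequality (1).

For $1\le p<\infty$ let
$$\|\nabla\psi\|_p=\Big(\frac1{2N}\sum_e|\nabla_e\psi|^p\Big)^{1/p},$$
and let $\|\nabla\psi\|_\infty=\max_e|\nabla_e\psi|$. Put $\bar p=\min(p,2)$. The two errors in the table of §1 are
$$\operatorname{err}(\varphi,\psi)=\frac{E(\varphi)-E(\psi)}N,\qquad\operatorname{err}_+(\varphi,\psi)=\frac1N\sum_x\big(U_x(\varphi_x)-U_x(\psi_x)\big)_+.$$

**Corollary 4.2 (Rates).** *Let $R\le\sqrt N$, $L\ge1$ and $1\le p\le\infty$. Fix $\psi$ with $\|\nabla\psi\|_p\le L$. Each of the bounds*
$$\operatorname{err}(\varphi,\psi)\le11\,(\lambda^2L^2)^{\bar p/2},\qquad\operatorname{err}_+(\varphi,\psi)\le12\,(\lambda^2L^2)^{\bar p/(\bar p+2)}$$
*holds with probability at least $1-1/N$.*

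If $\psi$ is an exact NNF, the two errors coincide and the faster rate applies. Dividing it by $\varepsilon$ bounds the fraction of pixels whose energy is at least $\varepsilon$ above its minimum.

### 4.2. Optimality

The lower bounds hold for energies that come from images. For $s\times s$ patches, the *Hamming energy* is
$$U_x(v)=s^{-2}\,\#\big\{z\in x+\{0,\dots,s-1\}^2:\ \mathbf A(z)\ne\mathbf B(z+v)\big\}.$$
The images take values in a large alphabet and are defined wherever this formula needs them. Up to a constant factor, this is the squared $L_2$ patch distance for one-hot features.

**Theorem 4.3 (Lower bounds).** *There is an absolute constant $c>0$ with the following property. Let $n,s\ge1$ be integers with $10^5s\sqrt n\le R\le\sqrt N$. Let $1\le L\le\sqrt n$ and $1\le p\le\infty$. Consider any randomized algorithm that accesses the images only through at most $nN$ evaluations of the Hamming energy. For each of the inequalities*
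$$\mathbb E\operatorname{err}(\varphi,\psi)\ge c\,(L^2/n)^{\bar p/2},\qquad\mathbb E\operatorname{err}_+(\varphi,\psi)\ge c\,(L^2/n)^{\bar p/(\bar p+2)},$$
*there are images $\mathbf A,\mathbf B$ and a field $\psi$ with $\|\nabla\psi\|_p\le L$ for which it holds.*

The failure event of Corollary 4.2 adds at most $1/N$ to the expected errors. In the range of Theorem 4.3, the upper and lower bounds therefore agree up to replacing $n$ by a constant times $n/\log^9N$. The gap between the two notions of error is intrinsic, and so is the saturation at $p=2$.

### 4.3. The original PatchMatch algorithm

Call an algorithm *local, with range $d$ and $f$ trials*, if it works as follows.

- The initial field is independent of the images.
- Each iteration visits every pixel once, in an order independent of the images.
- A visit to $x$ tests at most $f$ labels at $x$. Each is chosen using fresh randomness and the current labels of the pixels within distance $d$ of $x$.
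- A label is replaced only by a strictly better one.

The original PatchMatch, with ties resolved in favor of the current label, has $d=1$ and $f=O(\log M)$.

**Proposition 4.4.** *Let $3(s+d)\le\sqrt N$. For every local algorithm there are images, with the Hamming energy, that have a constant exact NNF $\psi$ and for which $\mathbb E\operatorname{err}(\varphi,\psi)\ge1/72$ after $t$ iterations, whenever*
$$1+tf\le\frac{M}{18(s+d)^2}.$$

Take $M$ comparable to $N$ and a fixed patch size. On these images the original algorithm needs on the order of $N/\log N$ iterations or more to reach a small constant error. Algorithm 1 needs polylogarithmically many evaluations per pixel.

## 5. Discussion

Our results are asymptotic. The constants and the power of the logarithm are not optimized, and Theorem 4.1 gives no useful numerical bound at common image sizes. We report no experiments.

Algorithm 1 uses the operations of PatchMatch, but it chooses its links adaptively and does not proceed by sweeps. It is therefore not an instance of the generic algorithm of [11]. Proposition 4.4 rules out short links. We do not know whether long links fixed in advance can achieve the optimal rates.

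Optimality is proved for $k=1$, one layer and $\sigma=0$. The lower bounds concern search by energy evaluations. They do not apply to methods such as [15, 12], which also index the pixel values.

## 6. Conclusions

For collaborative search by energy evaluations, we have determined up to logarithmic factors how the convergence rate depends on the regularity of the field. One rule attains the optimal rates for arbitrary bounded energies: at every scale, give each match a number of links proportional to the energy that it and its descendants have saved. Theorems 3.2 and 3.3 use only a hierarchy and a kernel, so they also apply to other finite label sets, such as discretized planes, scales or rotations.

## Supplementary material

### A. Proofs for the generic algorithm

**Proof of Lemma 2.4.** Initialization costs $kN$ evaluations. Each seed or probe starts a chain of first subcalls that ends in exactly one test, and every test arises in this way. A pass has at most $S$ seeds and $S$ probes, which gives the count.

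At any time, the counter $t$ of a call is at most $\alpha$ times the gain realized during that call. Calls of the same level occupy disjoint time intervals. Hence the counters of all calls of a pass, finished or not, sum to at most $J\alpha$ times the gain of the pass. At an interruption they sum to $S+1$, so the gain exceeds $S/(J\alpha)=I$. This is impossible for $I=kN$, since $0\le E\le kN$. ∎

**Proof of Lemma 3.1.** A test with zero gain changes nothing. Suppose that Test$(x,v')$ has positive gain. Let $u$ and $u'$ be the values of $U_x(\varphi_x)$ before and after it, so that $U_x(v')\le u'\le u$. Consider a label $v$.

- If $v=v'$, its gain falls from $u-U_x(v')$ to $0$.
- If $v$ is the evicted label, its gain remains $0$, because $U_x(v)=u\ge u'$.
- If $v$ stays in the list, its gain remains $0$.
- If $v$ stays outside the list, its gain falls by an amount between $0$ and $u-u'\le u-U_x(v')$.

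So each $\gamma_x(v)$ falls by an amount between $0$ and the returned value. The same then holds for their minimum over $T_x$. The last assertion follows because $\gamma_x(v)\ge g_x$ before Test$(x,v)$ and $\gamma_x(v)=0$ after it. ∎

**Proof of Theorem 3.2.** We may assume that all $\kappa_C>0$, since otherwise $\mathcal D=\infty$. Fix a pass and condition on everything before it. We show that it is either interrupted or satisfies (3), except with probability at most $(S+1)e^{-\ell/2}$. A union bound over the $P$ passes then gives $N^{-2}$. The assertion about the final field follows from Lemmas 2.4 and 3.1.

*Step 1: thresholds.* For $C\in\mathcal C$ put
$$u_C=\frac{\ell|C|}{\alpha\kappa_C},\qquad\tau(C)=\min(u_C,\sqrt{u_C}).$$
Considering the cases $u_C\le1$ and $u_C\ge1$ gives
$$\alpha\,\tau(C)\max(1,\tau(C))\,\frac{\kappa_C}{|C|}=\ell.\tag{4}$$
Set $\tau=0$ on the blocks of level $0$. Write $\hat C$ for the parent of $C$, with the convention $\tau(\hat V)=0$ at the root. Define
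$$\Theta(C)=\sum_{C'}\big(\tau(C')+\tau(\hat C')\big),$$
where $C'$ ranges over $C$ and all its descendants. Each block has at most four children, so $\Theta(V)\le5\sum_{C\in\mathcal C}\tau(C)$.

The following notions refer to the current state of the algorithm.

- A pixel $x$ is *$j$-ripe* if $W(C_i(x))>\Theta(C_i(x))$ for all $0\le i\le j$. Such a pixel has $g_x>0$, so it lies in $X$.
- A block is *open* if $W(C)>\Theta(C)-\tau(\hat C)$, and *closed* otherwise. A closed block stays closed.
- A call Spread$(x,v,j)$ is *promising* if, when it starts, $x$ is $j$-ripe and $v\in T_x$. Its block is $C_j(x)$.
- A probe is a *hit* if the call that it launches is promising.

*Step 2: an open block has many ripe pixels.* Let $C$ have level $j\ge1$. Each pixel of $C$ that is not $(j-1)$-ripe lies in a strict descendant $C'$ with $W(C')\le\Theta(C')$. The maximal such descendants have disjoint subtrees. Their values of $\Theta$ therefore sum to at most $\Theta(C)-\tau(C)-\tau(\hat C)$. It follows that
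$$\sum_{y\in C,\ y\ (j-1)\text{-ripe}}g_y\ \ge\ W(C)-\Theta(C)+\tau(C)+\tau(\hat C).\tag{5}$$
If $C$ is open, the right side exceeds $\tau(C)$. Since $g_y\le1$, there are then at least $\max(1,\tau(C))$ such pixels.

Consider a probe of a promising call with block $C$, drawn while $C$ is open. Conditionally on the past, it is a hit with probability at least
$$\pi_C=\max(1,\tau(C))\,\kappa_C/|C|.$$

*Step 3: batches.* If a promising call has block $C\in\mathcal C$, then $\tau(C)<W(C)\le|C|$ when it starts. By (4), $\alpha\tau(C)\ge\ell\ge1$. Thus $m_C=\lfloor\alpha\tau(C)\rfloor$ satisfies $m_C\ge\alpha\tau(C)/2$, and so $m_C\pi_C\ge\ell/2$.

Divide the probes of the call's own loop into consecutive batches of $m_C$ probes. A batch is *bad* if all its $m_C$ probes are drawn while $C$ is open and none is a hit. Condition on the history up to the start of a batch. By successive conditioning on its probes, the batch is bad with probability at most $(1-\pi_C)^{m_C}\le e^{-\ell/2}$.

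Each batch starts with a probe, so at most $S$ batches start during the pass. Enumerating them in order of their starting times shows that no batch is bad, except with probability at most $Se^{-\ell/2}$.

*Step 4: promising calls close their blocks.* Assume that no batch is bad. We claim that a promising call with block $C$, if it returns, leaves $C$ closed and returns more than $\tau(\hat C)$.

The second conclusion follows from the first. Indeed, $W(C)$ falls from above $\Theta(C)$ to at most $\Theta(C)-\tau(\hat C)$. By Lemma 3.1, this fall is at most the gain realized during the call, which is the value returned.

We prove the first conclusion by induction on the level. At level $0$ the test leaves $g_x=0=\Theta(C)-\tau(\hat C)$, so $C$ is closed.

At level $j\ge1$, suppose that the call returns with $C$ open. Then $C$ was open throughout the call. Let $h$ be the number of hits in its loop. The first subcall is promising, and so are the calls launched by the hits. By induction each of them returns more than $\tau(C)$, so the final value satisfies $G>(h+1)\tau(C)$. The loop has stopped, so its number of probes satisfies
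$$t\ge\lfloor\alpha G\rfloor\ge(h+1)m_C.$$
There are thus at least $h+1$ complete batches and only $h$ hits. One of the batches is bad, a contradiction.

*Step 5: seeds.* Put $\tau_*=\ell/(\nu\kappa_*)$. While $W(V)>\Theta(V)+\tau_*$, every $(J-1)$-ripe pixel is $J$-ripe, and by (5) there are more than $\tau_*$ of them. Each seed drawn in this state launches a promising call with conditional probability at least $\tau_*\kappa_*/N=\ell/S$. So the event that all $S$ seeds are drawn in this state, and that none launches a promising call, has probability at most $e^{-\ell}$.

Exclude this event and the bad batches, and suppose that the pass is not interrupted. Either $W(V)\le\Theta(V)+\tau_*$ at some time, or a promising call of level $J$ returns and closes $V$. In both cases the pass ends with
$$W(V)\le\tau_*+5\sum_{C\in\mathcal C}\tau(C).\tag{6}$$

*Step 6: summation.* Given $\theta>0$, put $\xi_C=\theta I|C|/(20JN)$. Since $\alpha=\nu N/(JI)$, we have $u_C=\xi_C\,\beta/\kappa_C$. If $\kappa_C\ge\beta$, then $\tau(C)\le u_C\le\xi_C$. Otherwise
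$$\tau(C)\le\sqrt{u_C}\le\xi_C+\frac{\beta}{4\kappa_C}.$$
Finally, $5\sum_C\xi_C=\theta I/4$. Substituting in (6) gives (3). ∎

**Proof of Theorem 3.3.** Let $\Delta=E(\varphi)-E^*$, and let $g^i$ be the residuals of $T^i$. We first show that at all times
$$\Delta\le\sum_i\sum_xg^i_x.\tag{7}$$

Fix $x$ and consider the indices $i$ with $x\in X^i$. If $T^i_x$ meets $\varphi_x$, assign to $i$ an element of the intersection. These elements are distinct, and each has energy at most $U_x(T^i_x)$. Assign distinct unused elements of $\varphi_x$ to the other indices. For those indices $g^i_x=(U_x(\varphi_x)-U_x(T^i_x))_+$, so the assigned element has energy at most $U_x(T^i_x)+g^i_x$. The remaining $k-k_x$ elements have energy at most $1$. Summing gives (7).

With probability at least $1-K/N^2\ge1-1/N$, Theorem 3.2 holds for all the targets. Put $\mathcal D=\sum_i\mathcal D(T^i,1/K)$. By (7) and (3) with $\theta=1/K$, an uninterrupted pass of allowance $I$ ends with $\Delta\le(I+\mathcal D)/4$.

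We show by induction that $\Delta\le\max(kN2^{-i},\mathcal D)$ after $i$ passes. This is clear for $i=0$. Let $I=kN2^{-i}$. If $I\le\mathcal D$, the bound persists because $\Delta$ never increases. If $I>\mathcal D$, the next pass starts with $\Delta\le I$. If it is interrupted, it ends with $\Delta<0$ by Lemma 2.4. If not, it ends with $\Delta\le(I+\mathcal D)/4\le I/2$.

The theorem follows because $kN2^{-P}\le1/\nu\le\mathcal D$. ∎

### B. Proofs of the upper bounds for images

The next lemma converts a gradient penalty into a bound on oscillations. It rests on the usual estimate of Haar coefficients by the local variation (see, for example, [9]).

**Lemma B.1.** *For every field $\psi$ and every $\mu>0$ there is a set $Z\subseteq V$ such that*
$$|Z|+\mu^2\sum_{C\in\mathcal C}\rho_C^2\le\sum_eH\big(40J^2\mu\,|\nabla_e\psi|\big),$$
*where $\rho_C$ is the diameter of $\psi(C\setminus Z)$, taken to be $0$ if this set is empty.*

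*Proof.* Put $\eta=8J\mu$ and $h(C)=\sum_{e\subset C}H(\eta|\nabla_e\psi|)$. Then $\sum_{C\in\mathcal C}h(C)\le Jh(V)$. Let $\bar\psi_C$ be the mean of $\psi$ on $C$.

Consider a block $C\ne V$ of side $r$. Join each ordered pair of pixels of $\hat C$ by a horizontal segment followed by a vertical one. Each edge is used by at most $(2r)^3/2=4r^3$ pairs. Hence
$$|\bar\psi_C-\bar\psi_{\hat C}|\le\frac1{4r^4}\sum_{x\in C,\,y\in\hat C}|\psi_x-\psi_y|\le\frac1r\sum_{e\subset\hat C}|\nabla_e\psi|.$$
The block $\hat C$ has at most $8r^2$ edges. Separate those with $\eta|\nabla_e\psi|>1$, and apply the Cauchy–Schwarz inequality to the others. This gives
$$\eta\,|\bar\psi_C-\bar\psi_{\hat C}|\le h(\hat C)/r+\sqrt{8h(\hat C)}.\tag{8}$$

Let $Z$ be the union of the blocks $C\ne V$, of any level, with $h(\hat C)\ge|C|$. Then $|Z|\le4Jh(V)$. For every other block $C\ne V$ we have $h(\hat C)<r^2$, so the right side of (8) is at most $4\sqrt{h(\hat C)}$.

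Now let $C\in\mathcal C$ and $x\in C\setminus Z$. Summing along the chain of blocks from $\{x\}$ to $C$ gives $\eta|\psi_x-\bar\psi_C|\le4J\sqrt{h(C)}$. Therefore $\mu^2\rho_C^2\le h(C)$, and
$$|Z|+\mu^2\sum_C\rho_C^2\le5Jh(V).$$
The lemma follows because $cH(t)\le H(ct)$ for $c\ge1$. ∎

**Proof of Theorem 4.1.** Fix a field $\psi$ and $\theta\in[\lambda^2,1]$. Write $\hat\sigma=\sigma+1$ and let $\beta$ be as in (2). Apply Lemma B.1 with $\mu^2=720q\beta/\hat\sigma^2$. The definition of $\lambda$ gives
$$40J^2\mu=\frac{\lambda}{\hat\sigma\sqrt\theta},\qquad144q\beta\le\frac{\lambda^2}\theta\le1,\qquad\frac{4\ell}\nu\le\lambda^2.$$

Take any support $X\subseteq V\setminus Z$, and let $T_x=\{v\in\Lambda:|v-\psi_x|\le\sigma\}$. Then $|T_x|\ge\hat\sigma^2$, so $1/\kappa_*\le M/\hat\sigma^2$. Also $U_x(T_x)\le U_x(\psi_x)+\omega(\sigma)$.

Let $x,y\in C\cap X$ and $v\in T_x$. The set $T_y$ lies within distance $\delta=\min(\rho_C+2\sigma,2R)$ of $v$. One of the $q$ radii lies in $[\delta,2\delta]$, so
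$$Q(v,T_y)\ge\frac{\hat\sigma^2}{q(4\delta+1)^2}.$$
Since $4\delta+1\le12\max(\rho_C,\hat\sigma)$, we get
$$1/\kappa_C\le144\,q\,\max(1,\rho_C^2/\hat\sigma^2).$$
If $\kappa_C<\beta$, then $1/\kappa_C>144q$, so the maximum equals $\rho_C^2/\hat\sigma^2$. Consequently
$$|Z|+\mathcal D(T,\theta)\le|Z|+\mu^2\sum_C\rho_C^2+\frac{\lambda^2M}{\hat\sigma^2}\le\Phi_\theta(\psi,\sigma).\tag{9}$$

For (a), take $X=V\setminus Z$. The sum to be bounded is at most $|Z|+\sum_xg_x$. Apply Theorem 3.2 with $I=N$, and then (9).

For (b), carry out this construction for each $\psi^i$ with $\theta=1/K$, and take $X^i=V^i\setminus Z^i$. The supports are disjoint, and
$$E^*\le E(\psi)+N\omega(\sigma)+\sum_i|Z^i|.$$
Apply Theorem 3.3, and then (9). ∎

**Proof of Corollary 4.2.** Both errors are at most $1$, so we may assume $\lambda L\le1$. Take $\sigma=0$. We have $H(t)\le t^{\bar p}$ and $M\le9N$. There are fewer than $2N$ edges, so $\|\nabla\psi\|_{\bar p}\le L$. Thus
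$$\Phi_\theta(\psi,0)/N\le2(\lambda L/\sqrt\theta)^{\bar p}+9\lambda^2.$$
Theorem 4.1(b) with $K=1$ gives the first bound, since $\lambda^2\le(\lambda L)^{\bar p}$. For the second, use Theorem 4.1(a) with $\theta=(\lambda L)^{2\bar p/(\bar p+2)}\in[\lambda^2,1]$. For this value, $(\lambda L/\sqrt\theta)^{\bar p}=\theta$. ∎

### C. Proofs of the lower bounds

Both proofs use the following images. All pixels of $\mathbf B$ have distinct values. Fix an integer $a\ge s$ and a family of disjoint squares of side $3a$ in $V$, called *slots*. The *core* of a slot is its central square of side $a$.

Some slots are *active* and carry a label $v^*$. For an active slot, set $\mathbf A(z)=\mathbf B(z+v^*)$ on the region covered by the patches of its core. Everywhere else, $\mathbf A$ takes a value that does not occur in $\mathbf B$.

The pixels whose patches meet the copied region form the *influence square* of the slot. In the coordinates of the slot it is $[a-s+1,\,2a+s-2]^2$, so it lies inside the slot. We have $U_x(v^*)=0$ on the core. We have $U_x(v)=1$ unless $x$ is in the influence square of an active slot whose label is $v$.

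**Proof of Theorem 4.3.** We treat $\operatorname{err}$ as Case 1 and $\operatorname{err}_+$ as Case 2.

*Parameters.* Put
$$R'=\lfloor R/21\rfloor,\qquad a=\Big\lfloor\frac{R'}{450\sqrt n}\Big\rfloor,\qquad\Gamma=\frac{1000\sqrt n}L.$$
In Case 1 let $m=\lceil\Gamma^{\bar p/2}\rceil$. In Case 2 let $m=\lceil\Gamma^{\bar p/(\bar p+2)}\rceil$. The hypotheses give
$$a\ge s,\qquad R'/a\le900\sqrt n,\qquad m\le1001\sqrt n\le R',\qquad9am\le21R'\le\sqrt N.$$

Place in $V$ a grid of $F=\lfloor\sqrt N/(9am)\rfloor^2$ disjoint square *cells* of side $9am$. Then
$$\frac N{324a^2m^2}\le F\le\frac N{81a^2m^2}.$$
Divide the central square of side $3am$ of each cell into $m^2$ slots.

Put $b=\lfloor R'/m\rfloor$ and $\Lambda'=\{0,\dots,mb-1\}^2\subseteq\Lambda$. This set has at least $R'^2/4$ elements and splits into $m^2$ boxes of side $b$.

*Random instances.* In Case 1, each cell has one active slot, chosen uniformly and independently. In Case 2, all slots are active. In both cases the labels of the active slots are independent and uniform in $\Lambda'$.

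In Case 1, call every active slot *selected*, and put $v_0=0$ and $h=R'$.

In Case 2, choose one of the $m^2$ boxes uniformly, independently of the images and of the algorithm. In each cell, select the first slot whose label lies in that box, if there is one. Let $v_0$ be the corner of the box with the smallest coordinates, and put $h=R'/m$.

In both cases, the label $v^*$ of a selected slot satisfies $v^*-v_0\in[0,h]^2$.

*The comparison field.* In a cell with a selected slot, define coordinate by coordinate
$$\psi_x=v_0+\big(v^*-v_0-\zeta\operatorname{dist}(x,\text{core})\big)_+,$$
where $\zeta$ is a positive integer chosen below. Elsewhere let $\psi_x=v_0$. Then $\psi$ takes values in $\Lambda'$ and has energy $0$ on every selected core.

If $p\ge2$, take $\zeta=\lfloor L\rfloor\ge L/2$. In Case 1, $h/\zeta\le2\Gamma a\le2am$. In Case 2, $h/\zeta\le2\Gamma a/m\le2am$. So $\psi=v_0$ on the boundary of each cell, and $|\nabla_e\psi|\le L$ on every edge.

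If $p<2$, take $\zeta=\lceil h/a\rceil$. Then $\psi=v_0$ on the boundary of each selected slot and outside these slots. At most $18a^2F$ edges have a nonzero gradient, so $\|\nabla\psi\|_p^p\le\zeta^p/m^2$. In Case 1, $\zeta\le\Gamma L$ and $m^2\ge\Gamma^p$. In Case 2, $m\le\lceil\sqrt\Gamma\rceil\le100\sqrt n$, so
$$\zeta\le\frac{900\sqrt n}m+1\le\frac{\Gamma L}m,$$
while $m^{p+2}\ge\Gamma^p$. In every case, $\|\nabla\psi\|_p\le L$.

*Few labels are found.* Let the algorithm also evaluate its output, so that it makes at most $2nN$ queries. Answer a query $(x,v)$ by revealing whether $x$ lies in an active slot with label $v$. This answer determines $U_x(v)$. A slot is *found* if some query in it is answered positively. In an active slot that is not found, the output has energy $1$ at every pixel.

We use the following fact. Suppose there are independent secrets, each uniform among $D$ values, and each query tests one value of one secret. Then $t$ adaptive queries find at most $4t/D$ secrets in expectation. Indeed, at most $2t/D$ secrets receive more than $D/2$ queries. Each of the first $\lfloor D/2\rfloor$ queries to a secret not yet found succeeds with conditional probability at most $2/D$.

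In Case 1, the secret of a cell is its active slot together with its label, so $D=m^2|\Lambda'|$. In Case 2, the secret of a slot is its label, so $D=|\Lambda'|$. There, conditionally on the images and the run, each found slot has its label in the chosen box with probability $1/m^2$. In both cases, the expected number of slots that are both selected and found is at most
$$\frac{8nN}{m^2|\Lambda'|}\le\frac{32\cdot324\,na^2}{R'^2}\,F\le\frac F{18}.$$

*Conclusion.* In Case 1, $E(\psi)\le N-a^2F$ and $\mathbb E\,E(\varphi)\ge N-9a^2F/18$. The expected difference is at least $a^2F/2$.

In Case 2, a cell has a selected slot with probability $1-(1-m^{-2})^{m^2}\ge1-1/e$. Each selected slot that is not found contributes $a^2$ to $N\operatorname{err}_+$. The expected total is at least $(1-1/e-1/18)\,a^2F\ge a^2F/2$.

In both cases the expected error is at least $1/(648m^2)$. Since $\Gamma\ge1$, the integer $m$ is at most twice the power of $\Gamma$ that defines it. This gives the stated bounds on average over $(\mathbf A,\psi)$, and hence for some choice of them. ∎

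**Proof of Proposition 4.4.** The energy never increases, so it suffices to consider the largest admissible $t$. Let $a=s+d$, and place in $V$ a grid of $\lfloor\sqrt N/(3a)\rfloor^2\ge N/(36a^2)$ slots. Make them all active, with one common label $v^*$ drawn uniformly from $\Lambda$. The constant field $\psi=v^*$ minimizes every $U_x$.

Distinct influence squares are at distance at least $2a-2s+3>d$ from each other. Pixels outside them have constant energy, so they never change their labels.

Couple the run with a *null run* on the energies $U\equiv1$, using the same initial field and the same randomness at each visit. No label changes in the null run, and the labels that it tests are independent of $v^*$.

Fix an influence square. Until $v^*$ occurs in it, as an initial label or a tested one, no label changes in the square or within distance $d$ of it. Up to that moment the two runs therefore test the same labels in the square. The null run uses at most $9a^2(1+tf)\le M/2$ labels there.

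So, with probability at least $1/2$, the label $v^*$ never occurs in the square, and its core contributes $a^2$ to $E(\varphi)-E(\psi)$. Every pixel contributes a nonnegative amount. Summing over the slots gives $\mathbb E\operatorname{err}(\varphi,\psi)\ge1/72$ on average over $v^*$, and hence for some $v^*$. ∎
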